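# Best-Case Results for Greedy Decision-Tree Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask how many correctly labelled examples a helpful teacher needs to make a standard greedy decision-tree algorithm learn a concept exactly. The algorithm is run without pruning, and examples may be repeated. We prove that every two-class concept in $\mathbb R^d$ given by an axis-parallel tree with $s$ leaves can be taught to CART, with the Gini criterion, using $s^{O(\log s)}$ examples. This bound counts repetitions and does not depend on the dimension or the thresholds. The nearest-neighbor algorithm needs $2^{\Omega(s)}$ examples for some concepts in the same class. For Boolean features we also determine the number of *distinct* examples within a factor of two. If the smallest tree has $s$ leaves, then $s$ distinct examples are necessary, and at most $2s$, suitably repeated, force a smallest tree. This second result holds for the Gini, information-gain and gain-ratio criteria.

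**Keywords—** machine learning, helpful teacher, decision trees, rectilinear concepts.

## I. Introduction

Salzberg, Delcher, Heath and Kasif [1] proposed comparing learning algorithms by their best case: the fewest examples from which a teacher can obtain exactly the intended concept. They found that rectilinear concepts can be exponentially hard for the nearest-neighbor algorithm (NN), and suggested that another algorithm might do better. For decision trees they gave a six-point example showing that the shortest training set need not produce the smallest tree. They listed bounds for other algorithms, and for Boolean concepts, as the next steps.

Suppose, for illustration, that an expert knows a diagnostic rule in the form of a small tree and must convey it to a system that accepts only cases. She can force the first test by repeating two cases that differ only in that test. But those cases then pass down into the subtrees, where they interfere with later choices. If she overrules them with still more cases, the first test may change. Each unwanted test can double the work that remains. Presenting the full grid defined by the thresholds always succeeds, but that grid can be exponentially large.

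We consider three questions about a two-class concept whose smallest tree has $s$ leaves.

- *Can a greedy learner always be taught without an exponential sample?* Yes. Unpruned CART with the Gini criterion needs only $s^{O(\log s)}$ examples, counting repetitions, for real features in any dimension (Theorem 1).
- *Does it do better than NN on this class?* Yes. NN can require $2^{\Omega(s)}$ examples (Theorem 2).
- *How far is teaching from finding a minimal representation?* For Boolean features, when repetitions are free, the two sizes agree within a factor of two. The teacher can also force a smallest tree, under each of the three usual criteria (Theorem 3).

We do not know whether the bound of Theorem 1 can be made polynomial.

## II. The best-case model

A *concept* is a function $f$ from $\mathbb R^d$ or $\{0,1\}^d$ to the classes $\{0,1\}$. A *training set* is a finite multiset of points, each labelled by $f$. The *weight* of a point is its multiplicity, and the size of the training set is its total weight.

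As in [1], the teacher knows the concept and the algorithm, and the resulting classifier must be correct on the whole domain. The teacher cannot mislabel a point, add a feature or alter the algorithm.

## III. Greedy decision-tree algorithms

A greedy learner builds its tree from the root down.

1. If all examples at a node have the same class, the node becomes a leaf with that class.
2. Otherwise, the candidates are the tests $x_i\le\theta$, with $\theta$ midway between consecutive values of $x_i$ among the node's examples.
3. The best candidate under a fixed criterion is chosen, and its two sides are treated recursively.

There is no pruning or depth limit. In our constructions the best candidate is always unique.

Let $P_A$ and $N_A$ be the weights of classes 1 and 0 on a side $A$ of a test. By CART [2] we mean the learner that minimizes the Gini impurity $\sum_A P_AN_A/(P_A+N_A)$. Equivalently, it maximizes the *score*

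$$\sum_A \frac{P_A^2}{P_A+N_A},$$

where an empty side contributes zero.

Differences between scores are unchanged when the classes are exchanged, and they scale linearly with the weights. Both partial derivatives of $PN/(P+N)$ lie in $[0,1]$. Hence **adding examples of total weight $X$ changes the difference between two scores by at most $X$.**

Section V also treats information gain and gain ratio, the criteria of ID3 and C4.5 [3].

### A. Related learning models

Goldman and Kearns [4] ask for a sample that works for every consistent learner. This is exponential even for small trees, because the constant concept must be distinguished from every concept with one exceptional point. Goldman and Mathias [5] allow the learner to be designed together with the teacher. Our learner is fixed in advance, as in [1] and in the work of Liu and Zhu [6] on linear learners.

Known guarantees for greedy tree induction use a weak learning assumption [7], or special targets such as read-once formulas under uniform or product distributions [8], [9]. Blanc, Lange and Tan [10] show that, under the uniform distribution, these heuristics can need $2^{\Omega(s)}$ leaves to represent an $s$-leaf target exactly. They can also fail under smoothed distributions [11].

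The skewing method of Page and Ray [12] reweights examples to expose relevant variables, and is the closest precursor of the idea in Section V. The quasipolynomial algorithm of Ehrenfeucht and Haussler [13] uses a different, backtracking learner.

We know of no earlier subexponential teaching bound for a standard greedy learner that holds for all small trees.

## IV. Learning rectilinear concepts

Fix a nonconstant concept $f$ given by a tree with $s$ leaves. All polynomial bounds in this section have absolute constant degree. Statements made for one class also hold with the classes exchanged.

The proof uses heavy examples of one class to suppress every test that crosses their bounding box. The teacher can then choose among the faces of that box. The main work is to separate these heavy examples afterwards, and to make progress wherever earlier examples happen to lie.

### A. Simple observations

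Give every untested feature a fixed value and ignore it, so that $d<s$. For each threshold $\theta$ of a feature, keep the two values $\theta\pm\gamma$, where $\gamma>0$ is less than half of every gap between thresholds. All examples will lie in the resulting product grid.

From now on, a *test* has its threshold midway between consecutive grid values. There are fewer than $2s$ tests, and they include those of the target tree. Every point of $\mathbb R^d$ answers all tests in the same way as some grid point. It therefore suffices to obtain a tree of such tests that is correct on the grid.

A *box* is a product of intervals of grid values. It is *pure* if $f$ is constant on it. We write $\langle X\rangle$ for the smallest box containing $X$. A *test of a box* leaves points of that box on both sides. For comparison we also use the *null test*, which puts everything on one side.

*Observation 1:* If a test of a node's box scores strictly higher than every other test of that box and the null test, then CART chooses it.

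*Proof:* Both classes occur at the node, since otherwise all scores are equal. Both grid values next to the threshold occur among the examples, since otherwise moving the threshold one step would give a tie. Thus the test is a candidate. Every other candidate divides the examples as some other test does. ■

Two points are *neighbors* if they differ by one grid step in one coordinate. Exactly one test separates them.

For boxes $R\subseteq Q$, a *face of $R$ in $Q$* is a test of $Q$ that has all of $R$ on one side and a neighbor of a point of $R$ on the other. These are its *near* and *far* sides. When $R$ is the bounding box of points of class 0, a *witness* for a face is such a neighbor of class 1.

*Observation 2:*

(a) A side of a test that meets $\langle X\rangle$ contains a point of $X$.

(b) If $w$ is a witness for a face of $R$, then the far side of that face is the only side of any test that contains $w$ and misses $R$.

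(c) If $C$ is a maximal pure box inside a box $Z$, then every face of $C$ in $Z$ has a witness.

*Proof:* For (a), each extreme coordinate of $\langle X\rangle$ is attained in $X$. For (b), any other side containing $w$ also contains its neighbor in $R$. For (c), $C$ could be extended across a face that had no witness. ■

### B. Lessons

Let $Q$ be a box, and let $C_0\subseteq Q$ be a pure box or the empty set. We think of $C_0$ as holding the examples inherited from higher in the tree.

A *lesson for $(Q,C_0)$ of cost $G$* consists of a training set $S$ in $Q$, of size at most $G$, and a tree of tests on $Q$, with two properties.

- **(L1)** Whatever nonnegative real weights are added to points of $C_0$, the test at each internal node outscores the other tests of that node's box, and the null test, by at least $1/G$.
- **(L2)** Every leaf box $Q_i$ contains an example of $S$, and $C_i=\langle(S\cup C_0)\cap Q_i\rangle$ is pure.

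The boxes $Q_i$ themselves need not be pure. We say that $(Q,C_0)$ is *finished within $h$ rounds* if $Q$ is pure, or if $h\ge1$ and it has a lesson all of whose pairs $(Q_i,C_i)$ are finished within $h-1$ rounds.

*Lemma 1:* Suppose the whole grid, with some $C_0$, is finished within $h$ rounds by lessons of integer cost $G$. Then CART can be taught $f$ with at most $(3G^3)^h$ examples.

*Proof:* By induction on $h$, we construct for each pair a training set that forces all its tests, whatever weights are added on $C_0$. A pure box needs no further examples.

Otherwise the first lesson has at most $G$ leaves. Their training sets have total size at most $X=G(3G^3)^{h-1}$. Add $GX+1$ copies of the lesson's set $S$. The margins in (L1) now exceed $X$, so the later examples cannot change the lesson's tests.

Within $Q_i$, the copies of $S$ and the inherited weights all lie in $C_i$, so the inductive hypothesis applies. The total size is at most $G(GX+1)+X\le(3G^3)^h$. Every final leaf is pure and contains an example, so it receives the correct label. ■

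Our first lesson separates two examples. Put $\ell=2s$ and $E=\ell(5\ell^4+1)$.

*Lemma 2:* Let $p,w\in Q$ and let $a,b\ge0$ be integers. There is a lesson for $(Q,\emptyset)$ whose set $S$ lies in $\langle p,w\rangle$ and consists of $a$ copies of $p$, $b$ copies of $w$, and at most $E$ further examples. Its cost is $|S|^4$.

*Proof:* Among the coordinatewise monotone paths of neighbors from $p$ to $w$, choose one with the most changes of class. It has at most $\ell$ points. Every subpath of one class has a pure bounding box. Otherwise we could reroute that subpath through a point of the other class and gain two changes.

Each edge of the path is cut by exactly one test, and no test cuts two edges. Consider a subpath containing both classes, and two different cuts of it, one of which may be null. Some point between the two cuts differs in class from some other point of the subpath outside that stretch. Exactly one of the cuts separates these two points.

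If those points have weight 1 and all other weights tend to zero, the two scores tend to $1$ and $1/2$. The difference of the scores is therefore a nonzero rational function of the weights, with a numerator of degree at most 5.

There are at most $\ell^4$ such numerators. A nonzero polynomial of degree at most $5\ell^4$ cannot vanish on a product of sets of size $5\ell^4+1$. Starting from the prescribed copies of $p$ and $w$, we can thus add between 1 and $5\ell^4+1$ copies of each path point so that none of the numerators vanishes.

No test scores below the null test, by the Cauchy–Schwarz inequality. Hence every subpath containing both classes has a unique best cut. Scores have denominators at most $|S|^2$, so its margin is at least $|S|^{-4}$. Split in this way until each subpath has one class. ■

### C. Forcing the faces of a box

Put $K=\lceil4\log_2s\rceil+9$. Throughout this subsection:

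- $C_0$ is a nonempty pure box of class 0;
- $Y$ consists of at most $K$ points of class 0;
- $R=\langle C_0\cup Y\rangle$ lies in a box $Q$.

*Lemma 3:* Let $C$ be a maximal pure box with $C_0\subseteq C\subseteq R$. For some $k\le K$, there are boxes
$$R=R_1\supset R_2\supset\dots\supset R_{k+1}=C$$
and points $p_1,\dots,p_k$ of class 0 such that $R_i=\langle R_{i+1}\cup\{p_i\}\rangle$. Each $p_i$ lies on the far side of a face $\tau_i$ of $R_{i+1}$ that has a witness $w_i\in R_i$.

*Proof:* Suppose $R\ne C$. Choose a smallest set $Y$ of points of class 0 with $\langle C\cup Y\rangle=R$, and fix $p\in Y$. Among sets $Y'$ of at most $|Y|-1$ points of class 0 with $\langle C\cup Y'\cup\{p\}\rangle=R$, choose one for which $R'=\langle C\cup Y'\rangle$ is maximal.

Since $R'\ne R$, the point $p$ is on the far side of a face of $R'$. Suppose this face has no witness. By Observation 2(c), $C$ does not touch it, so a point of $Y'$ does. Move that point one step across the face. It still has class 0 and lies in $R$.

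This strictly enlarges $R'$. The opposite extreme of that coordinate is not lost, because $C$ lies strictly behind the moved point. We have contradicted maximality, so the face has a witness. Now continue by induction with $R'$. ■

*Lemma 4:* For every integer $\lambda\ge1$, there is a lesson for $(Q,C_0)$ with all its examples in $R$, and an integer $U\ge E$, such that:

- the total weight of class 1 is at most $U$;
- every side of a test that meets $R$ has class-0 weight at least $\lambda U$.

The cost and $U$ are bounded by $(\lambda s)^{O(1)}$, and $U$ depends only on $\lambda$ and $s$.

*Proof:* Use Lemma 3, and set
$$\rho=100\cdot8^KKE\lambda,\qquad U=2K\rho^3.$$
Since $K=O(\log s)$, these numbers are polynomially bounded.

Give weight $\rho^7$ to each of two opposite corners of $C$. The tree makes the tests $\tau_1,\dots,\tau_k$ in order, continuing each time on the near side. On the far side of $\tau_i$, use Lemma 2 with $8^i\rho^4$ copies of $p_i$ and $\rho^3$ copies of $w_i$. That path lies in $R_i$ and entirely beyond $\tau_i$.

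The further examples from Lemma 2 have total weight at most $KE\le\rho$, so class 1 weighs at most $U$. The bound for class 0 follows from Observation 2(a) and $\rho^4\ge\lambda U$. Property (L2) holds by Lemma 2 and the purity of $C$.

It remains to check (L1) at the node for $\tau_i$. This node contains $C$ and the paths numbered $i,\dots,k$. Write $g=\rho^2/8^i$, so that $g\ge100\rho$. The score of $\tau_i$ is at least
$$\frac{\rho^6}{8^i\rho^4+\rho^3+\rho}\ge0.9g.$$

Consider any other test, including the null test. A side that meets $C$ contains a heavy corner and contributes at most $U^2/\rho^7\le1$. At most one side $A$ misses $C$. If $A$ contains none of $w_i,\dots,w_k$, it contributes at most $\rho$. Otherwise let $w_l$ be the last of these that it contains.

- If $l>i$, then $A$ meets $R_l$, so it contains some $p_j$ with $j\ge l$.
- If $l=i$, then $A$ meets $R_{i+1}$ by Observation 2(b), so it contains some $p_j$ with $j>i$.

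In both cases $A$ contributes at most
$$\frac{((l-i+1)\rho^3+\rho)^2}{8^{\max(l,i+1)}\rho^4}\le0.6g.$$
Thus $\tau_i$ wins by at least 1. Added weight on $C_0$ does not weaken any of these bounds. ■

We call this lesson a *shield* for $R$. It lets us place other tests above it.

*Lemma 5:* The following lessons exist.

(a) Let $\tau_1,\dots,\tau_t$ be distinct faces of $R$ with witnesses $w_1,\dots,w_t$. There is a lesson for $(Q,C_0)$ of cost $s^{O(1)}$ with, for each $j$, a leaf pair $(Q_j,\{w_j\})$ beyond $\tau_j$. All its other leaves lie on the near side of every $\tau_j$.

(b) Suppose $R=\langle Y\rangle$ and every face of $R$ in $Q$ has a witness. For any $u\in Q$ of class 0, there is a lesson for $(Q,\emptyset)$ of cost $s^{O(1)}$ in which $u$ outweighs all examples of class 1 together. Each leaf lies in $R$ or beyond a face of $R$.

(c) Let $\tau$ be a face of $R$, with witness $w$ and far side $Q'$. Suppose a lesson for $(Q',\emptyset)$ has cost $G'$, and in it $w$ outweighs all examples of class 0 together. Then there is a lesson for $(Q,C_0)$ of cost $(sG')^{O(1)}$ that begins with $\tau$ and uses the given tree on $Q'$.

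*Proof:* In each part we use a shield, choosing $\lambda$ so that the total weight of class 1, including the added examples, is at most $\sqrt\lambda\,U$. At every node above the shield, we then have:

$$\text{a side that meets }R\text{ contributes at most }U\text{ to the score.}\tag{1}$$

A side that misses $R$ contains no example of the shield and no point of $C_0$.

(a) Give $w_j$ weight $3jU$. Make the tests in the order $\tau_t,\dots,\tau_1$, continuing on the near side, and finish with the shield. Since $t\le2d<2s$, class 1 weighs at most $7s^2U$. We may take $\lambda=(48s^2)^2$.

At its node, $\tau_j$ scores at least $3jU$. By (1) and Observation 2(b), every competitor scores at most $\max\{2U,\,3(j-1)U+U\}$.

(b) If $u\in R$, apply (a) to all faces with $C_0=\{u\}$. Then add enough copies of $u$, as (L1) permits.

Otherwise $u$ lies beyond a face $\tau_0$, with witness $w_0$. Make $\tau_0$ the first test. On its near side apply (a) to the other faces, with a point of $Y$ as $C_0$. On its far side apply Lemma 2 with $W=40s^2U$ copies of $w_0$ and $2W$ copies of $u$.

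Apart from those $W$ copies, class 1 weighs at most $8s^2U$. Hence the same $\lambda$ suffices, and $u$ outweighs class 1. The score of $\tau_0$ is at least
$$W^2/(3W+E)\ge10s^2U.$$
By (1) and Observation 2(b), every competitor scores at most $8s^2U+U$.

(c) Put a shield with $\lambda=(3\lceil G'\rceil+1)^2$ on the near side, and multiply the given lesson's weights by $3U$. Let $P$ and $N$ be its new class weights, and let $v$ be the new weight of $w$. Then $v\ge N+3U$, so $\tau$ scores at least
$$\frac{P^2}{P+N}\ge P-N\ge P-v+3U.$$
By (1) and Observation 2(b), every competitor scores at most $\max\{2U,\,P-v+U\}$. ■

### D. Learning an arbitrary tree

To measure progress we use a more compact kind of tree. A *nested tree* for $f$ on a box $Q$ is one of the following:

- a leaf, if $Q$ is pure;
- a test of $Q$, with a nested tree on each side;
- a *frame* $Q\setminus Q'$ on which $f$ is constant, where $Q'$ is a smaller box, followed by a nested tree on $Q'$.

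Frames resemble the shrinking nodes of Arya et al. [14]. They occur only in our analysis.

The leaves and frames are the *pieces* of the tree. Let $\sigma(Q)$ be the least possible number of pieces, so that $\sigma(Q)\le s$. Restricting a nested tree to a sub-box $Q'$ shows that $\sigma(Q')$ is at most the number of pieces that meet $Q'$.

*Lemma 6:* In a minimum nested tree with $m\ge2$ pieces, each class has at least $m/4$ pieces.

*Proof:* Regard a test with a leaf child as a frame. Let $b$ tests remain. The pieces then form $b+1$ chains ending in leaves, each with at least two pieces, and $b$ possibly empty chains ending at tests.

Classes alternate along each chain, since consecutive pieces of one class could be merged. If a class has $k$ pieces, it follows that $k\ge b+1$ and $m\le2k+(2b+1)<4k$. ■

*Lemma 7:* Let $y\in Q$ and $m=\sigma(Q)\ge4$. Starting from $(Q,\{y\})$, at most two rounds of lessons of cost $s^{O(1)}$ leave only boxes with $\sigma\le47m/48$.

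*Proof:* Call a box *small* if $\sigma\le47m/48$. Sub-boxes of small boxes are small.

Fix a minimum nested tree for $Q$. Descend through children with the most pieces, stopping at the first subtree with at most $2m/3$ pieces. Its box $B$ satisfies
$$m/3<\sigma(B)\le2m/3.$$
In particular $\sigma(B)\ge2$. By Lemma 6, $B$ has more than $m/12$ pieces of each class.

Call a box $Q'\subseteq Q$ *rich* if it meets at least $m/24$ pieces of $B$ of each class. The box $Q$ is rich, and a box that is not rich is small.

*Step 1: a box whose faces give progress.* Let $Q'$ be rich and put $B'=B\cap Q'$. Suppose $z\in Q'$ satisfies
$$\sigma(\langle B'\cup\{z\}\rangle)\le\sigma(B).\tag{2}$$
This holds, for instance, when $z\in B'$. We claim that there is a box $R=\langle Y\rangle\subseteq Q'$ containing $z$ such that:

- $Y$ consists of at most $K$ points of the class of $z$;
- every face of $R$ in $Q'$ has a witness;
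- $R$ and the far sides of all these faces are small.

Consider the nonempty intersections with $Q'$ of the pieces of $B$ that have the class of $z$. Say that one of these sets *leads* in one of the $2d$ axis directions if it reaches at least as far as half or more of the sets, itself included.

In each direction, at least half of the sets lead. Thus some set leads in at least half of any given collection of directions. Choosing greedily, we find at most $\log_2(2d)+1$ sets that together lead in every direction.

Each chosen set is a box, or a box with a sub-box removed. In the second case it is a union of slabs of the outer box, and any two slabs on different sides have the outer box as their bounding box. So at most four points of each set span its bounding box.

Let $Y$ list these points and $z$. This list has between 2 and $K$ entries, allowing repetitions. Put $R_0=\langle Y\rangle$.

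While the current box has a face without a witness, extend it by one layer across that face. The new layer has the class of $z$. Moving one entry of $Y$ from the face into that layer keeps the box equal to $\langle Y\rangle$. (If the box had only one layer, another entry stays behind.)

Let $R$ be the final box. Since $R\setminus R_0$ is a frame or is empty, (2) gives
$$\sigma(R)\le\sigma(R_0)+1\le2m/3+1\le11m/12.$$
The far side of each face misses at least half of the sets considered, and hence at least $m/48$ pieces. This proves the claim.

*Step 2: leaving an inherited point behind.* Let $Q'$ be rich. Call $(Q',\{z\})$ *free* if some test separates $z$ from $B'=B\cap Q'$ and also separates neighbors $p,w\in Q'$ such that $p$ is on the side of $z$ and
$$f(p)=f(z)\ne f(w).$$

One lesson reduces a free pair to small boxes. The test is a face of $\langle z,p\rangle$ with witness $w$. Its near side misses $B$ and is small. Its far side contains $B'$ and is rich.

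On the far side, apply Step 1 to a point of $B'$ with the class of $w$. Then apply Lemma 5(b) with $u=w$, obtaining a lesson whose leaves are all small. Lemma 5(c) joins this lesson to the first test.

*Step 3: the remaining case.* Suppose $(Q,\{y\})$ is not free. Let $Z=\langle B\cup\{y\}\rangle$, and let $C$ be a maximal pure box in $Z$ containing $y$. Apply Lemma 5(a) in $Q$, with $R=C$, to the faces of $C$ in $Z$. Here two opposite corners of $C$ serve as $Y$.

The box on the near side of all these faces meets $B$ only within $C$. Its value of $\sigma$ is at most $m-\sigma(B)+1\le5m/6$, so it is small.

Every other leaf has the form $(Q',\{w\})$, with $w\in Z$ and $f(w)\ne f(y)$. We may assume that it is rich and, by Step 2, not free.

Consider a test that separates $w$ from $B'=B\cap Q'$. Since $w\in Q'$ and $B'$ is nonempty, the test separates $w$ from $B$. Since $w\in Z$, it has $y$ on the same side as $w$.

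No neighbors of different classes in $Q'$ are separated by this test. Indeed, their endpoint on the side of $y$ and $w$ would share its class with one of these two points. Then $(Q,\{y\})$ or $(Q',\{w\})$ would be free.

Let $\pi$ move each point of $\langle B'\cup\{w\}\rangle$ to its nearest point in $B'$. This motion crosses only tests of the kind just considered, so $f=f\circ\pi$ on that box. A nested tree for $B'$ pulls back under $\pi$ to one with the same number of pieces. Thus (2) holds with $z=w$. Step 1 and Lemma 5(a) now give a second lesson with only small leaves. ■

**Theorem 1:** Let $f:\mathbb R^d\to\{0,1\}$ be computed by a tree with $s$ leaves and tests $x_i\le\theta$. There is a correctly labelled training set of size $s^{O(\log s)}$, counting repetitions, on which unpruned CART with the Gini criterion outputs a tree equal to $f$ on all of $\mathbb R^d$. The implied constant is absolute.

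*Proof:* A constant concept needs one example, so assume $f$ is nonconstant. Start with the whole grid and any single point as $C_0$.

One round reduces any pair $(Q,C_0)$ with $C_0\ne\emptyset$ to pure boxes and pairs with a single inherited point. To do this, enlarge $C_0$ to a maximal pure box in $Q$ and apply Lemma 5(a) to all its faces. Alternating this round with Lemma 7, we reach $\sigma\le3$ on every branch within $O(\log s)$ rounds.

It remains to treat $(Q,\{y\})$ with $m=\sigma(Q)\in\{2,3\}$. A minimum nested tree is then a chain
$$Q=B_0\supset\dots\supset B_{m-1}$$
whose pieces alternate in class. Let $i$ be the largest index with $y\in B_i$.

If $i=m-1$, apply Lemma 5(a) to all faces of a maximal pure box containing $B_{m-1}$. Every leaf is pure or misses $B_{m-1}$, so $\sigma$ decreases.

If $i<m-1$, take a maximal pure box in $B_i$ containing $y$, and apply Lemma 5(a) to its faces in $B_i$. On the near side of these faces, $\sigma\le i+1<m$. Every other leaf inherits a single point of $B_{i+1}$, so there either $\sigma$ decreases or the index $i$ increases.

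A bounded number of further rounds therefore finishes every branch. All the lessons have cost $s^{O(1)}$, because Lemma 5(c) is applied only to lessons from Lemma 5(b). Lemma 1 gives the stated bound. ■

### E. Comparison with nearest neighbor

The next construction is a version of the finger construction in [1], which is credited there to Goodrich. We include it to express the lower bound in terms of tree size.

**Theorem 2:** For every $d\ge1$, some concept in $\mathbb R^d$ has a tree with $6d+1$ leaves and requires at least $2^d$ distinct examples for Euclidean NN.

*Proof:* Let $g_j=20^{-j}$ and $\epsilon=g_d/4$. Class 1 is the union of the plates
$$T_{j,a}=\mathbb R^{j-1}\times(ag_j,\,ag_j+\epsilon]\times(0,\epsilon]^{d-j},\qquad 1\le j\le d,\quad a\in\{1,2\}.$$
Six leaves handle the values of $x_d$ outside $(0,\epsilon]$. Inside that interval we continue with $x_{d-1}$, and so on. This gives $6d+1$ leaves.

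The closed plates are pairwise disjoint. If NN is exact, each closed plate is therefore a union of Voronoi cells. Every point of it has a nearest example in the same closed plate.

Fix $(a_1,\dots,a_d)\in\{1,2\}^d$, and take an example $z_1\in\overline T_{1,a_1}$. Given $z_{j-1}$, the point $z_{j-1}+a_jg_je_j$ lies in $\overline T_{j,a_j}$, where $e_j$ is the $j$th unit vector. Let $z_j$ be a nearest example to this point, chosen in that plate. Then $|z_j-z_{j-1}|\le4g_j$.

Coordinate $j$ of $z_d$ consequently differs from $a_jg_j$ by at most $\epsilon+4g_j/19<g_j/2$. Thus $z_d$ determines every $a_j$, and the $2^d$ sequences give different examples. ■

## V. Boolean concepts and minimal representations

We now count only distinct examples. This is the relevant cost when the learner accepts case weights.

*Information gain* is the mutual information between the test and the class. *Gain ratio* divides it by the entropy of the test. The tests below maximize both, so they also win when the two are combined as in C4.5.

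**Theorem 3:** Suppose the smallest tree for $f:\{0,1\}^d\to\{0,1\}$ has $s$ leaves. There is a training set with at most $2s$ distinct examples on which the unpruned greedy learner outputs an $s$-leaf tree for $f$. The same set works for the Gini, information-gain and gain-ratio criteria. Fewer than $s$ distinct examples never suffice.

*Proof:* Every leaf of the output contains an example, which gives the lower bound.

For the upper bound, multiply all weights of class 0 by a parameter $t$, and let $t\to\infty$. We first determine how tests are ranked in this limit. Let $P,N>0$ be the class weights at a node before multiplication, and let $h$ be the binary entropy function with natural logarithms.

Suppose a test has a side containing only examples of class 1, of weight $v>0$. Then:

- its Gini score tends to $v$;
- its information gain, multiplied by the node's total weight, is $v\log t+O(1)$;
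- its gain ratio is $1-(1+o(1))\,P\,h(v/P)/(v\log t)$.

Every other candidate has class 0 on both sides. Write $p_A=P_A/P$ and $n_A=N_A/N$. Up to positive factors independent of the test, the same three quantities are $(D_1+o(1))/t$, $D_2+o(1)$ and $(D_3+o(1))/t$, where
$$D_1=\sum_A\frac{p_A^2}{n_A},\qquad D_2=\sum_Ap_A\log\frac{p_A}{n_A},\qquad D_3=\frac{D_2}{h(n_A)}.$$

Since $h(x)/x$ is strictly decreasing, all three criteria eventually prefer tests of the first kind, and among those prefer larger $v$. If there are none, a test that uniquely maximizes $D_1$, $D_2$ and $D_3$ eventually wins.

For a subcube $Q$, let $s(Q)$ be its smallest tree size. A *half* of $Q$ fixes one more variable. It is *positive* if $f=1$ throughout it. By induction on the dimension, we construct rationally weighted examples at no more than $2s(Q)$ points such that:

1. for all large $t$, each criterion builds a smallest tree for $Q$, without ties;
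2. every half containing a point of class 0 contains an example of class 0.

Both properties survive rescaling either class. If $f$ is constant on $Q$, take two opposite corners. Otherwise there are two cases.

*Case 1: $Q$ has a positive half $J$.* Let $H$ be the other half, and take its training set. Choose an example of class 0 in $H$, and let $a\in J$ be its neighbor. In any correct tree, the leaf containing $a$ lies inside $J$. Hence $s(H)\le s(Q)-1$, and splitting off $J$ is optimal.

Give $a$ more weight than all examples of class 1 in $H$ together. For later use, we also allow one arbitrary point $w\in J$, with arbitrary weight.

Any other half containing $a$ also contains its neighbor of class 0. Therefore $J$ is strictly heavier than every other side that has only examples of class 1. Its test wins for large $t$. We have added at most two points, and both properties hold.

*Case 2: $Q$ has no positive half.* Let $L$ and $H$ be the halves at the root of a smallest tree. If either of them has a positive half of its own, call that one $L$. Otherwise choose $L$ to contain a point of class 1. Take the union of their training sets. Every half of $Q$ now contains an example of class 0.

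Call a half $A$ for another variable *exposed* if it contains no class-0 example from $H$. We arrange that
$$P_A/N_A<P_L/N_L\quad\text{for every exposed }A.\tag{3}$$

If neither $L$ nor $H$ has a positive half, nothing is exposed. Otherwise let $x_k=b$ define a positive half $J$ of $L$. The half $x_k=b$ of $Q$ is not positive, so $H$ has an example $y$ of class 0 with $y_k=b$. Its neighbor $w$ in $L$ belongs to $J$.

Build the training set for $L$ by Case 1, using this $J$ and this $w$. An exposed half omits $y$, and so omits $w$. A sufficiently large weight on $w$ gives (3).

Now multiply the class-0 weights in $L$ by $\epsilon$. As $\epsilon\to0$, the leading terms of $D_1,D_2,D_3$ for the test between $L$ and $H$ are
$$c_1\frac{P_L^2}{\epsilon N_L},\qquad c_2P_L\log\frac1\epsilon,\qquad c_3\frac{P_L}{\epsilon N_L},$$
with positive constants $c_1,c_2,c_3$. For a test with an exposed side $A$, the same expressions hold with $A$ in place of $L$, up to terms of lower order. Their coefficients are strictly smaller, by (3) and $N_A\le N_L$. For every other test, the three quantities stay bounded.

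A small enough $\epsilon$ therefore makes the intended test win for all large $t$. The subtrees are correct by induction, and there are at most $2s(L)+2s(H)=2s(Q)$ distinct examples.

Finally, take $Q$ to be the whole cube, fix a large integer $t$, and clear denominators. ■

The multiplicities in this proof can be very large, so Theorem 3 does not replace Theorem 1, even for Boolean features.

## VI. Conclusion

Table I collects the bounds. On concepts with small axis-parallel trees, CART always has a quasipolynomial training set, while NN sometimes needs an exponential one. The comparison is specific to this class: NN learns an oblique half-plane from two examples, and no finite axis-parallel tree represents it.

**TABLE I.** Best-case bounds for two-class concepts whose smallest tree has $s$ leaves.

| Learner | Features | What is counted | Lower bound | Upper bound |
|---|---|---|---|---|
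| CART (Gini) | real | all examples | $s$ | $s^{O(\log s)}$ |
| Greedy (Gini, gain or gain ratio) | Boolean | distinct examples | $s$ | $2s$ |
| NN | real | distinct examples | $2^{\Omega(s)}$ for some concepts | – |

The example in [1] showed that economical teaching and minimal representation are different problems. Theorem 3 limits that difference to a factor of two when the features are Boolean and repetitions are free.

Three questions remain. The first is whether polynomially many examples always suffice in Theorem 1. The second is whether that theorem holds for information gain. Our shield uses the bound $P^2/N$ on a side's Gini contribution, whereas a heavy class suppresses competing tests only logarithmically under entropy. The third is whether Theorem 3 extends to real features.
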